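# Lower bounds for variational free energy of Bayesian networks with factorized hidden nodes

Claude

*Autonomous unpublished manuscript*

**Abstract** The variational free energy of a bipartite Bayesian network is known to exceed the empirical entropy by at most $\nu\log n$, and redundant hidden nodes add little to $\nu$. This bound uses a joint posterior over all hidden nodes. We ask whether a learner can spend its redundant nodes on making that posterior factorize over the nodes. For generic true networks with many discrete observed nodes, we prove that the factorized free energy is logarithmic in only two cases. Either one hidden node is large enough to carry all the true causes, or the number of hidden nodes is at least proportional to the number $N$ of observed nodes. In the second case the coefficient of $\log n$ is at least exponential in $N$. Both orders are attained for exchangeable observed nodes. For Gaussian and Poisson observations, we give an exact criterion in terms of convolutions. When it fails, the loss is linear in $n$, uniformly over the number of hidden nodes and the prior.

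**Keywords** Bipartite Bayesian networks · Variational free energy · Mean field approximation · Explaining away

## 1 Introduction

Bayesian networks with hidden nodes describe data as the joint effect of several unobserved causes. Since the number of causes is rarely known, the learner usually has more hidden nodes or states than it needs. The model is then non-identifiable, and its free energy is not described by the Bayesian information criterion (Watanabe 2001).

Variational Bayesian learning (Attias 1999) has its own asymptotic theory for such models. For mixtures, bounds for the variational free energy were derived by Watanabe and Watanabe (2006), and matching bounds by Wang and Yang (2024). For bipartite networks, Watanabe, Shiga and Watanabe (2009) proved an upper bound $\nu\log n+C$, where $n$ is the sample size. Their coefficient is linear in the number of observed nodes, and each redundant hidden state adds at most the Dirichlet hyperparameter to it.

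That bound separates the hidden variables from the parameters but keeps the dependence among hidden nodes. Networks with many hidden nodes are commonly trained with a further factorization over the nodes (Hinton and Zemel 1994; Saul et al. 1996). At the true parameter this factorization is usually wrong, because independent causes become dependent once their effect is observed. This phenomenon is called explaining away.

A redundant network, however, represents the true distribution in many ways, and it may choose one with no explaining away. Models have been observed to adapt to the variational family (Cremer et al. 2018). With continuous hidden variables, adaptation can remove the error entirely, exactly in factor analysis (Stühmer et al. 2020) and in a limit for Gaussian autoencoders (Dai and Wipf 2019). This suggests a question: *can redundant discrete hidden nodes, which cost so little, remove explaining away?*

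The closest earlier work is that of Shekhovtsov et al. (2022). They showed that if the encoder and the decoder are exponential families and the variational bound is tight, then the joint distribution is a harmonium. Their approximate version assumes that all posterior probabilities are at least some $\alpha>0$, and its error grows like $\alpha^{-2}$. It therefore excludes nearly deterministic nodes and deteriorates exponentially with the number of nodes. Our question requires control of both situations.

In this paper, we answer the question for networks with unrestricted conditional probability tables. For discrete observations, small hidden nodes remove explaining away only if their number is at least of order $N$, and the coefficient of $\log n$ then becomes exponential in $N$. If one node is large enough, we determine the coefficient exactly and show that the optimal solution merges all causes into a single node. For Gaussian and Poisson observations with generic true parameters, no number of small nodes is sufficient.

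Sections 2 and 3 define the model and the two free energies. Section 4 states three theorems, which are proved in Sects. 5–7. Section 8 discusses their scope, and Sect. 9 concludes.

## 2 Bayesian networks

The network has observed nodes $x=(x_1,\dots,x_N)$ with $x_j\in\{1,\dots,Y\}$, and hidden nodes $z=(z_1,\dots,z_K)$ with $z_k\in\{1,\dots,T_k\}$. Nodes with only one state are deleted. The joint distribution is
$$
p(x,z|\omega)=a(z)\,c(x|b_z),\qquad a(z)=\prod_{k=1}^K a_{(k,z_k)},\qquad c(x|b_z)=\prod_{j=1}^N b_{(j,x_j|z)}. \tag{1}
$$
The parameter $\omega=\{a,b\}$ ranges over a product of closed simplices, so deterministic tables are included. We write
$$
p(x|\omega)=\sum_z p(x,z|\omega),\qquad M=N(Y-1),\qquad L=\prod_{k=1}^K T_k .
$$

The true network has $H$ hidden nodes with $S_1,\dots,S_H$ states. Numbering its $R=\prod_k S_k$ hidden configurations, we write the true distribution as
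$$
p_0(x)=\sum_{s=1}^R\pi_s\theta_s(x),\qquad \theta_s(x)=\prod_{j=1}^N\theta_{s,j}(x_j). \tag{2}
$$

If the states of some hidden nodes are exchanged between two configurations $z,z'$, we call the resulting pair $z'',z'''$ a *crossover*. Every function of the form $f(z)=\prod_k f_k(z_k)$ satisfies
$$
f(z)f(z')=f(z'')f(z'''). \tag{3}
$$

## 3 Variational Bayesian learning

### 3.1 Joint posterior over hidden nodes

Let $X^n=(X_1,\dots,X_n)$ be independent samples from $p_0$, let $Z^n$ be their hidden variables, and put $S(X^n)=-\sum_i\log p_0(X_i)$. We denote the Kullback information by $D(\cdot\|\cdot)$. For a prior $\varphi$, define
$$
\overline F[r,Q]=D(r\|\varphi)+\Big\langle\log\frac{Q(Z^n)}{p(X^n,Z^n|\omega)}\Big\rangle_{r(\omega)Q(Z^n)}. \tag{4}
$$
Its minimum over $r$ and $Q$ is the variational free energy $\overline F(X^n)$.

Give each $a_{(k,\cdot)}$ a symmetric Dirichlet prior with hyperparameter $\phi_0$, and each $b_{(j,\cdot|z)}$ one with hyperparameter $\xi_0$, all independent. Suppose $K\ge H$ and $T_k\ge S_k$, where $S_k=1$ for $k>H$. Watanabe et al. (2009) proved that
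$$
\overline F(X^n)-S(X^n)\le\min_{S_k\le u_k\le T_k}\nu(u)\,\log n+C, \tag{5}
$$
where
$$
\nu(u)=\phi_0\sum_k(T_k-1)+\Big(\frac12-\phi_0\Big)\sum_k(u_k-1)+\frac M2\prod_k u_k. \tag{6}
$$

### 3.2 Node-wise factorization

The *node-wise free energy* $\widetilde F(X^n)$ is the minimum of (4) under the constraint
$$
Q(Z^n)=\prod_{i=1}^n q_i(Z_i),\qquad q_i(z)=\prod_{k=1}^K q_{ik}(z_k). \tag{7}
$$
For a distribution $p$ of $x$, define
$$
G(p)=\min_{\omega,\,q}D\big(p(x)q(z|x)\,\big\|\,p(x,z|\omega)\big), \tag{8}
$$
where $q$ ranges over product kernels $q(z|x)=\prod_k q_k(z_k|x)$. We call $G=G(p_0)$ the *gap* of the network.

A parameter $\omega$ is *exact* if $p(x|\omega)=p_0(x)$ and $p(z|x,\omega)$ is a product distribution for every $x$. The gap vanishes if and only if an exact parameter exists.

## 4 Main results

For discrete observations we use the following conditions.

**(A1)** The number $R\ge3$ and the weights $\pi_s>0$ are fixed. The tables in (2) are the first $N$ terms of a fixed sequence of positive tables. The numbers $w_j=\max_{s,l}\log(1/\theta_{s,j}(l))$ satisfy
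$$
\lim_{W\to\infty}\limsup_{N\to\infty}\frac1N\sum_{j\le N}w_j\,1\{w_j>W\}=0 .
$$

**(A2)** Let $\eta_{s,j}=\log(\theta_{s,j}(2)/\theta_{s,j}(1))$. There is $\sigma>0$ such that, for all large $N$ and all distinct multisets $\{s,t\}\ne\{s',t'\}$, at least $\sigma N$ indices $j\le N$ satisfy
$$
|\eta_{s,j}+\eta_{t,j}-\eta_{s',j}-\eta_{t',j}|\ge\sigma. \tag{9}
$$

**(A3)** The prior is the Dirichlet prior of Sect. 3.1.

By the strong law of large numbers, the conditions on the tables hold almost surely if the true tables are themselves drawn from the Dirichlet prior. They also hold if all observed nodes share one generic table.

**Theorem 1 (Main result)** *Assume* (A1)–(A3). *There are $\kappa>0$ and $N_0$, depending only on the true weights and tables, with the following property. For every $N\ge N_0$ and every network* (1),
$$
\frac1n\big\{\widetilde F(X^n)-S(X^n)\big\}\to G\quad\text{almost surely as }n\to\infty, \tag{10}
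$$
*and the following statements hold.*

(i) *If $\max_kT_k<R$ and $L\le e^{\kappa N}$, then $G\ge e^{-N/\kappa}>0$.*

(ii) *If $\max_kT_k<R$, then, however large $K$ is,*
$$
\widetilde F(X^n)-S(X^n)\ge\min\{\xi_0,\tfrac12\}\,Me^{\kappa N}\log n-O_p(1).
$$

(iii) *If $\max_kT_k\ge R$, $\xi_0\ge1/2$ and $\phi_0<(M+1)/2$, then*
$$
\widetilde F(X^n)-S(X^n)=\widetilde\nu\log n+O_p(1),
$$
$$
\widetilde\nu=\frac{MR+R-1}{2}+\phi_0\Big\{\sum_k(T_k-1)-(R-1)\Big\}.
$$
*With probability tending to one, the optimal $Q$ gives expected counts of order $n$ to $R$ states of one hidden node and to one state of each other node. All remaining states have expected counts $O_p(1)$.*

Part (i) applies whenever $\max_kT_k<R$ and $K\le\kappa N/\log R$.

For example, let all nodes be binary, with $H=2$ and $\phi_0=\xi_0=1$. The coefficient in (5) is at most $2N+K-1$. After node-wise factorization, it is at least $Ne^{\kappa N}/2$ for every $K$. A single hidden node with four states has the coefficient $2N+3/2$.

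**Corollary 1** *Assume* (A1)–(A3), *$N\ge N_0$, $\xi_0\ge1/2$ and $\phi_0<(M+1)/2$. Consider any finite list of networks that contains the naive Bayesian network $K=1$, $T_1=R$. With probability tending to one, minimizing $\widetilde F$ selects this network. If $H\ge2$, then with probability tending to one $\overline F$ prefers the true network to it.*

The orders in parts (i) and (ii) cannot be improved under (A1) and (A2).

**Theorem 2** *Assume* (A3). *Let $Y=2$, and let the positive tables $\theta_{s,j}$ be independent of $j$. Then the network with $5N$ binary hidden nodes has $G=0$ and*
$$
\widetilde F(X^n)-S(X^n)\le e^{O(N)}\log n+C,
$$
*where $C$ is independent of $n$.*

Thus, for generic identical tables and $R\ge3$, the least number of binary nodes that removes explaining away is $\Theta(N)$. The best coefficient attainable with binary nodes is $e^{\Theta(N)}$.

We next consider the extension in Sect. 8.1 of Watanabe et al. (2009). Here $x$ lies in a Euclidean space, and
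$$
c(x|b)=\exp\big(b\cdot h(x)+h_0(x)-g(b)\big)
$$
is a minimal exponential family, with $b$ in an open convex subset of $\mathbb R^M$. Let $p_0=\sum_{s=1}^R\pi_s\theta_s$, where $R\ge2$, $\pi_s>0$, $\theta_s=c(\cdot|b_s^*)$, and the $b_s^*$ are distinct. We replace (A1)–(A3) by one condition.

**(A4)** If a sequence of finite mixtures of $c(\cdot|b)$ converges weakly to $p_0$, then their mixing distributions converge weakly to $\sum_s\pi_s\delta_{b_s^*}$.

This holds for Gaussian distributions with known covariance and for products of Poisson distributions, by the continuity theorems for characteristic functions and Laplace transforms, respectively.

Put
$$
v_s=(b_s^*,g(b_s^*))\in\mathbb R^{M+1},\qquad \mu=\sum_s\pi_s\delta_{v_s}.
$$
Let $T^*$ be the least $T$ such that $\mu$ is a convolution of finitely many distributions, each supported on at most $T$ points.

**Theorem 3** *Assume* (A4).

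(i) *There are $\gamma,C>0$, depending only on the family and $p_0$, such that for every $n$, every network with $\max_kT_k<T^*$, and every prior,*
$$
\Pr\big(\widetilde F(X^n)-S(X^n)\le\gamma n\big)\le Ce^{-\gamma n}.
$$

(ii) *If at least $M$ hidden nodes have $T_k\ge T^*$, and the prior has a positive continuous density on the interior of the parameter space, then*
$$
\widetilde F(X^n)-S(X^n)\le O(\log n)+O_p(1).
$$

(iii) *If the sums $b_s^*+b_t^*$ $(s\le t)$ are distinct, then $T^*=R$, and one node with $T_k\ge R$ suffices in* (ii).

The constants in (i) do not depend on $K$, so the number of hidden nodes may grow arbitrarily fast with $n$.

## 5 Proof of Theorem 1

### 5.1 Lower bound for the gap

We first prove (i). The plan is to find a product set of hidden configurations, each resembling a true component, and to show by (3) that one node determines which component it resembles.

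Suppose that no $\kappa$ and $N_0$ satisfy (i). By Pinsker's inequality, along a sequence $N\to\infty$ there are networks with $\max_kT_k<R$ and $\log L=o(N)$, parameters $\omega$, and product kernels $q$, such that
$$
P(x,z)=p(x,z|\omega),\qquad \widetilde P(x,z)=p_0(x)q(z|x)
$$
satisfy
$$
\sum_{x,z}|P(x,z)-\widetilde P(x,z)|\le e^{-C_NN},\qquad C_N\to\infty. \tag{11}
$$
All estimates in this subsection refer to this sequence and are uniform in $x$ and $z$.

By (A1), $\sum_{j\le N}w_j=O(N)$, and $\sum_{j\in J}w_j=o(N)$ whenever $J\subset\{1,\dots,N\}$ has size $o(N)$. In particular $p_0(x)\ge e^{-O(N)}$, so (11) gives
$$
\tfrac12p_0(x)\le\sum_zP(x,z)\le2p_0(x). \tag{12}
$$

Let $A(f,f')=\sum\sqrt{ff'}$ be the Hellinger affinity, and put
$$
d(z,s)=\sum_{j=1}^N\big\{1-A(b_{(j,\cdot|z)},\theta_{s,j})\big\}.
$$
Call $j$ *$\varepsilon$-regular* for $(z,s)$ if $|\log b_{(j,l|z)}-\log\theta_{s,j}(l)|\le\varepsilon$ for all $l$. An irregular index with $w_j\le W$ contributes at least $\frac12e^{-W}(1-e^{-\varepsilon/2})^2$ to $d(z,s)$. The proportion of indices with $w_j>W$ is $O(1/W)$. Hence, for each fixed $\varepsilon>0$,
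$$
d(z,s)=o(N)\ \Longrightarrow\ \text{all but }o(N)\text{ indices are }\varepsilon\text{-regular for }(z,s). \tag{13}
$$

*Step 1: representatives that share an observation.* We construct configurations $z^1,\dots,z^R$ and one observation $x^0$ such that
$$
a(z^s)\ge e^{-o(N)},\qquad d(z^s,s)=o(N),\qquad P(x^0,z^s)\ge e^{-O(N)}. \tag{14}
$$
The coordinates of $x^0$ are fixed successively on sets $\emptyset=J_0\subset J_1\subset\dots\subset J_R$ of size $o(N)$.

At stage $s$, let $B$ be the set of $x$ that agree with $x^0$ on $J_{s-1}$. Then $\theta_s(B)\ge e^{-o(N)}$. By (12) and the subadditivity of the square root,
$$
\sqrt{\pi_s/2}\;\theta_s(B)\le\sum_z\sum_{x\in B}\sqrt{P(x,z)\theta_s(x)} .
$$
Since $L=e^{o(N)}$, some configuration $z^s$ satisfies
$$
e^{-o(N)}\le\sum_{x\in B}\sqrt{P(x,z^s)\theta_s(x)}\le\sqrt{P(B,z^s)}\prod_{j\notin J_{s-1}}A(b_{(j,\cdot|z^s)},\theta_{s,j}).
$$
The square root and the product on the right are each at most one, so each is at least $e^{-o(N)}$. As $a(z^s)\ge P(B,z^s)$ and $1-A\le-\log A$, the first two claims of (14) follow.

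Form $J_s$ by adding the indices outside $J_{s-1}$ that are not $1$-regular for $(z^s,s)$. By (13) there are $o(N)$ of them. For each, let $x_j^0$ be a most probable state of $b_{(j,\cdot|z^s)}$. Every $x$ that agrees with $x^0$ on $J_s$ then satisfies
$$
P(x,z^s)\ge P(B,z^s)\,Y^{-N}\exp\Big(-\sum_j(w_j+1)\Big)\ge e^{-O(N)}.
$$
After stage $R$, complete $x^0$ arbitrarily. This proves (14).

*Step 2: labels.* Let $\mathcal Z=\prod_k\{z_k^1,\dots,z_k^R\}$. For $z\in\mathcal Z$, every product distribution $f$ satisfies $f(z)\ge\prod_sf(z^s)$, since each factor of $f(z)$ occurs on the right. Applying this to $a$ and to $q(\cdot|x^0)$, and using (11) and (14), we obtain
$$
a(z)\ge e^{-o(N)},\qquad P(x^0,z)\ge e^{-O(N)}\qquad(z\in\mathcal Z). \tag{15}
$$
By (12), $a(z)c(x|b_z)\le2p_0(x)$. Therefore
$$
\sqrt{a(z)/2}\le A\big(c(\cdot|b_z),p_0\big)\le\sum_sA\big(c(\cdot|b_z),\theta_s\big)\le\sum_se^{-d(z,s)} .
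$$
Let the *label* $y(z)$ minimize $d(z,\cdot)$. Then $d(z,y(z))=o(N)$ on $\mathcal Z$.

By (13) and by (A2) with $t=t'$, no configuration can have $d(z,s)=o(N)$ for two different $s$. Hence $y(z^s)=s$ for large $N$.

*Step 3: crossovers preserve labels.* We claim that for large $N$, every crossover in $\mathcal Z$ satisfies the multiset identity
$$
\{y(z),y(z')\}=\{y(z''),y(z''')\}. \tag{16}
$$
Otherwise, (A2) and (13) give an index $j$ that satisfies (9) for these labels and is $(\sigma/9)$-regular for all four configurations with their labels.

For $l=1,2$, let $x^{(l)}$ be $x^0$ with its $j$th coordinate set to $l$. By (15) and regularity, $P(x^{(l)},\cdot)\ge e^{-O(N)}$ at the four configurations. By (11), $\widetilde P/P\to1$ at these eight points. Hence
$$
\left|\log\frac{\widetilde P(x^{(2)},z)}{\widetilde P(x^{(1)},z)}-\eta_{y(z),j}\right|\le\frac{2\sigma}9+o(1),
$$
and likewise for $z',z'',z'''$.

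Each $\widetilde P(x^{(l)},\cdot)$ satisfies (3), so the four logarithms cancel when added with signs $+,+,-,-$. Then (9) gives $\sigma\le8\sigma/9+o(1)$, which is impossible.

*Step 4: one node determines the label.* Since $y$ is not constant on $\mathcal Z$, there are a node $k$ and states $z_{-k}$ of the other nodes such that $y(\cdot,z_{-k})$ is not constant. All states in this step are taken within $\mathcal Z$.

Given any state $\alpha$ of node $k$, choose $\beta$ with $y(\beta,z_{-k})\ne y(\alpha,z_{-k})$. For every $z'_{-k}$, (16) gives
$$
\{y(\alpha,z_{-k}),\,y(\beta,z'_{-k})\}=\{y(\beta,z_{-k}),\,y(\alpha,z'_{-k})\}.
$$
This forces $y(\alpha,z'_{-k})=y(\alpha,z_{-k})$. Thus $y$ depends on $z_k$ alone. It takes $R$ values, so $T_k\ge R$. This contradiction proves (i).

We enlarge $N_0$ so that $e^{\kappa N_0}\ge2^R$.

### 5.2 Expansion of the free energy

From now on $N$ and the network are fixed, and $n\to\infty$. The expansion in this subsection follows the calculation of Watanabe et al. (2009).

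For $Q$ of the form (7), define the expected counts
$$
\bar n_z=\sum_iq_i(z),\qquad \bar n_{(k,z_k)}=\sum_iq_{ik}(z_k),\qquad \bar n_{(j,l|z)}=\sum_{i:X_i^{(j)}=l}q_i(z).
$$
Let $\hat\omega$ consist of $\hat a_{(k,z_k)}=\bar n_{(k,z_k)}/n$ and $\hat b_{(j,l|z)}=\bar n_{(j,l|z)}/\bar n_z$, with $\hat b_z$ arbitrary if $\bar n_z=0$. This parameter maximizes $\langle\log p(X^n,Z^n|\omega)\rangle_Q$.

Let $\hat p$ be the empirical distribution and $\hat S=-\sum_i\log\hat p(X_i)$. The difference $S(X^n)-\hat S=nD(\hat p\|p_0)$ is $O_p(1)$, and it is $o(n)$ almost surely.

The minimum of (4) over $r$ equals
$$
\langle\log Q\rangle_Q-\log\int\varphi(\omega)\exp\langle\log p(X^n,Z^n|\omega)\rangle_Q\,d\omega ,
$$
and the integral is a product of Dirichlet integrals. Put $\ell(m)=\log(1+m)$. For fixed $\alpha>0$, Stirling's formula gives, uniformly in $m\ge0$,
$$
\log\Gamma(m+\alpha)=m\log m-m+(\alpha-\tfrac12)\ell(m)+O(1).
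$$
Consequently, uniformly in $Q$ and $X^n$,
$$
\min_r\overline F[r,Q]=\hat S+\Delta+\Phi+\Xi+O(1), \tag{17}
$$
where
$$
\begin{aligned}
\Delta&=\sum_i\sum_zq_i(z)\log\frac{\hat p(X_i)q_i(z)}{p(X_i,z|\hat\omega)},\\
\Phi&=\sum_k\Big\{(T_k\phi_0-\tfrac12)\ell(n)-(\phi_0-\tfrac12)\sum_{z_k}\ell(\bar n_{(k,z_k)})\Big\},\\
\Xi&=\sum_{z,j}\Big\{(Y\xi_0-\tfrac12)\ell(\bar n_z)-(\xi_0-\tfrac12)\sum_l\ell(\bar n_{(j,l|z)})\Big\}.
\end{aligned}
$$

For fixed $\omega$, the best $q_i$ depends only on $X_i$. Hence $\min_Q\Delta=nG(\hat p)$, and
$$
\widetilde F(X^n)=\hat S+nG(\hat p)+O(\log n).
$$
For fixed $p$ and $q$, the minimum over $\omega$ in (8) is
$$
\sum_k\mathrm{Ent}(z_k)+\sum_j\mathrm{Ent}(x_j|z)-\mathrm{Ent}(x,z),
$$
with entropies taken under $p(x)q(z|x)$. This is continuous in $(p,q)$, and $q$ ranges over a compact set. Thus $G(\cdot)$ is continuous, which proves (10).

If $\omega$ is exact, the choice $q_i=p(\cdot|X_i,\omega)$ satisfies (7) and gives $\hat S+\Delta\le S(X^n)$. For this choice,
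$$
\widetilde F(X^n)-S(X^n)\le\Phi+\Xi+O(1). \tag{18}
$$

### 5.3 Logarithmic terms

If $G>0$, then (ii) follows from (10). In case (iii) we have $G=0$, because one node can carry the index $s$ in (2) while the other nodes are constant. We may therefore assume $G=0$.

Let $Q$ be optimal. By (17) and (18), $\Delta=o(n)$ almost surely. Also
$$
\Delta/n\ge\min_qD\big(\hat p(x)q(z|x)\,\|\,p(x,z|\hat\omega)\big).
$$
By Pinsker's inequality and compactness, every limit point of $\hat\omega$ is exact.

Call a state *active* for an exact parameter $\omega^\circ$ if $a^\circ_{(k,z_k)}>0$. The exact parameters form a compact set. Cover it by finitely many neighborhoods of the form
$$
\{\omega:\ a_{(k,z_k)}>a^\circ_{(k,z_k)}/2\text{ for every state active for }\omega^\circ\}.
$$
This gives a constant $\delta>0$ such that, almost surely for large $n$, there is an exact $\omega^\circ$ whose active states all have $\hat a_{(k,z_k)}\ge\delta$.

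Let $u_k$ be the number of active states of node $k$. Deleting the inactive states leaves a network with zero gap. By (i),
$$
\max_ku_k\ge R\qquad\text{or}\qquad\prod_ku_k>e^{\kappa N}. \tag{19}
$$

Put $\xi=\min\{\xi_0,1/2\}$. The inequalities
$$
\ell(\bar n_z)\le\sum_l\ell(\bar n_{(j,l|z)})\le Y\ell(\bar n_z)
$$
give $\Xi\ge M\xi\sum_z\ell(\bar n_z)$. The same argument gives $\Phi\ge0$.

Since $\sum_ip(X_i,z|\hat\omega)/\hat p(X_i)\le n\hat a(z)$, the log-sum inequality yields
$$
\Delta\ge\sum_z\bar n_z\log\frac{\bar n_z}{n\hat a(z)}\ge\sum_z\Big(\sqrt{\bar n_z}-\sqrt{n\hat a(z)}\Big)^2 .
$$
The function $t\mapsto\ell(t^2)$ is $1$-Lipschitz, and $t^2-M\xi|t|$ is bounded below. Therefore
$$
\Delta+\Xi\ge M\xi\sum_z\ell\big(n\hat a(z)\big)-O(1). \tag{20}
$$

Each of the $\prod_ku_k$ configurations of active states contributes at least $M\xi\log n-O(1)$ to (20). If $\max_kT_k<R$, the second alternative of (19) holds. This proves (ii).

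For (iii) we have $\xi=1/2$. For each inactive state $z_k$ of a node $k$, choose a configuration having that state and only active states at the other nodes. These configurations are distinct, and each satisfies $n\hat a(z)\ge\delta^{K-1}\bar n_{(k,z_k)}$. Including them in (20) and adding $\Phi$, we obtain
$$
\widetilde F(X^n)-\hat S\ge\nu(u)\log n+\Big(\frac{M+1}2-\phi_0\Big)\sum_{\text{inactive}}\ell(\bar n_{(k,z_k)})-O(1). \tag{21}
$$

Let $m=\sum_k(u_k-1)$, so that $1+m\le\prod_ku_k\le2^m$. By (19), $m\ge R-1$, with equality only if $u$ is a permutation of $(R,1,\dots,1)$. By (6),
$$
\nu(u)\ge\widetilde\nu+\Big(\frac{M+1}2-\phi_0\Big)(m-R+1). \tag{22}
$$

For the upper bound, apply (18) to the exact parameter described at the start of this subsection. Almost surely, all nonzero counts are then of order $n$. Hence $\Phi+\Xi=\widetilde\nu\log n+O_p(1)$.

Together with (21) and (22), this proves the expansion in (iii). It also forces $m=R-1$ with probability tending to one, and it bounds the sum in (21) in probability. □

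*Proof of Corollary 1* The naive network has the coefficient $(MR+R-1)/2$. Every other network covered by (iii) has a coefficient larger by at least $\phi_0$. For those covered by (ii), the coefficient of the lower bound is at least $M2^R/2>(MR+R-1)/2$.

For the last claim, note that $\overline F=\widetilde F$ when $K=1$. By (5), the coefficient of $\overline F$ for the true network is at most $\{MR+\sum_k(S_k-1)\}/2$. If $H\ge2$, then $\sum_k(S_k-1)<R-1$. □

## 6 Proof of Theorem 2

Say that $K$ nodes *generate* a distribution if it is the law of $f(z)$, where $z_1,\dots,z_K$ are independent binary variables and every fiber of $f$ is a subcube.

A product distribution conditioned on a subcube remains a product distribution. Hence, if $K$ nodes generate $p_0$, the tables $c(x|b_z)=1\{x=f(z)\}$ define an exact parameter. We use three observations.

1. Any distribution on $m$ points is generated by $m-1$ nodes. Take the position of the first node in state 2, with one further value if there is none.
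2. A product of distributions is generated by using disjoint groups of nodes for its factors.
3. The uniform distribution on $m$ points is generated by at most $2\log_2m$ nodes. If $m>1$ is odd, one node selects a fixed point with probability $1/m$ and leaves the problem for $m-1$. If $m$ is even, one fair node leaves the problem for $m/2$.

Under the assumptions, $p_0(x)$ depends only on the number $m$ of coordinates in state 2. Generate $m$ with $N$ nodes.

For each prime power $p^e\le N$ with $e\ge1$, use a separate group of nodes to generate a uniform variable on $p$ points. These groups contain at most $2\log_2\mathrm{lcm}(1,\dots,N)\le4N$ nodes in total, because $\mathrm{lcm}(1,\dots,N)\le3^N$ (Hanson 1972).

By Legendre's formula, every prime power dividing $\binom Nm$ is at most $N$. So for each $m$, some subcollection of the uniform variables is jointly uniform on exactly $\binom Nm$ points. Identify these points with the observations having $m$ coordinates in state 2.

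The resulting observation has law $p_0$. Each fiber is an intersection of subcubes, hence a subcube. Adding unused nodes if necessary, we obtain an exact parameter with $K=5N$.

Finally, $\Phi+\Xi\le C'(K+ML)\ell(n)$, where $C'$ depends only on the hyperparameters. Since $L=2^{5N}$, (18) completes the proof. □

## 7 Proof of Theorem 3

### 7.1 A bound independent of the number of nodes

Let $D_\omega(x)$ be the minimum of $D(q\|p(\cdot|x,\omega))$ over product distributions $q$.

**Lemma 1** *There are a weak neighborhood $U$ of $p_0$ and $\gamma_0>0$ such that*
$$
\int p(x|\omega)e^{-D_\omega(x)}dx\le e^{-\gamma_0}
$$
*for every network with $\max_kT_k<T^*$ and every $\omega$ with $p(\cdot|\omega)\in U$.*

The proof first obtains approximate additivity from a four-point identity, in the spirit of direct sum testing (Dinur and Golubev 2019). It then shows that a nearly additive function with finitely many values depends essentially on few variables. For Boolean functions, this principle is due to Friedgut et al. (2002).

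*Proof* Otherwise there is a sequence of such networks and parameters along which $p(\cdot|\omega)\to p_0$ weakly and $D_\omega(x)\to0$ in probability under $p(x|\omega)$. Delete the states of probability zero. By Pinsker's inequality, there are product kernels $q$ with
$$
\int\sum_z\big|p(x|\omega)q(z|x)-a(z)c(x|b_z)\big|\,dx\to0 .
$$

Let $y(z)$ be the index of a point $b_s^*$ nearest to $b_z$, and let $Z$ have law $a$. By (A4), $b_Z-b^*_{y(Z)}\to0$ in probability, and the law of $y(Z)$ tends to $\pi$.

By Scheffé's lemma, $b\mapsto c(\cdot|b)$ is continuous in $L^1$. We may therefore replace $c(x|b_z)$ by $\theta_{y(z)}(x)$, and $p(x|\omega)$ by $p_0(x)$, in the last display. Taking $X\sim p_0$ *independent* of $Z$, we obtain
$$
E\left|\frac{q(Z|X)}{a(Z)}-\frac{\theta_{y(Z)}(X)}{p_0(X)}\right|\to0. \tag{23}
$$

Let $Z'$ be an independent copy of $Z$. Form a crossover $Z'',Z'''$ by exchanging each node independently with probability $1/2$. All four configurations have law $a$, and they are jointly independent of $X$.

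The function $q(\cdot|X)/a(\cdot)$ satisfies (3), and $\theta_s/p_0\le1/\pi_s$. Hence (23) implies
$$
\frac{\theta_{y(Z)}(X)\theta_{y(Z')}(X)-\theta_{y(Z'')}(X)\theta_{y(Z''')}(X)}{p_0(X)^2}\to0
$$
in probability.

If $v_s+v_t\ne v_{s'}+v_{t'}$, minimality of the family shows that $\theta_s\theta_t\ne\theta_{s'}\theta_{t'}$ on a set of positive $p_0$-measure. Since $X$ is independent of the labels, the probability of every such quadruple of labels tends to zero. The bounded function $V(z)=v_{y(z)}$ therefore satisfies
$$
E\big\|V(Z)+V(Z')-V(Z'')-V(Z''')\big\|^2\to0. \tag{24}
$$

Write $V=\sum_{I\subset\{1,\dots,K\}}V_I$ for the orthogonal decomposition in which $V_I$ depends only on the nodes in $I$ and has mean zero in each of them (Efron and Stein 1981).

Fix the set of exchanged nodes. The four terms arising from $V_I$ cancel if all or none of the nodes in $I$ are exchanged. Otherwise they are mutually orthogonal. Terms arising from different sets $I$ are also orthogonal. Averaging over the exchanges, we find that the left side of (24) equals
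$$
4\sum_{|I|\ge2}\big(1-2^{1-|I|}\big)E\|V_I\|^2\ \ge\ 2\sum_{|I|\ge2}E\|V_I\|^2 .
$$
Thus, writing $V_k=V_{\{k\}}$, the sum $EV+\sum_kV_k(Z_k)$ converges in law to $\mu$. The variables $V_k(Z_k)$ are independent, centered and uniformly bounded. Each takes fewer than $T^*$ values.

Order the nodes so that $E\|V_k\|^2$ is non-increasing, and put $V_k=0$ for $k>K$. The second moments of $V_1,\dots,V_R$ and of $EV+\sum_{k>R}V_k$ are bounded. Along a subsequence their laws converge to $\mu_1,\dots,\mu_R$ and $\mu'$, and
$$
\mu=\mu_1*\dots*\mu_R*\mu'. \tag{25}
$$
Each $\mu_k$ is supported on fewer than $T^*$ points.

A convolution of $R$ non-degenerate distributions has at least $R+1$ support points, whereas $\mu$ has $R$. So some $\mu_k$ is a point mass. By boundedness and the ordering, $\max_{k>R}E\|V_k\|^2\to0$.

Khinchin's theorem states that a limit law of sums of independent, uniformly negligible real variables is infinitely divisible (Gnedenko and Kolmogorov 1954). It applies to each coordinate of $\mu'$. By (25), $\mu'$ has bounded support. An infinitely divisible law with bounded support is a point mass, so $\mu'$ is a point mass.

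Then (25) expresses $\mu$ as a convolution of distributions with fewer than $T^*$ support points each. This contradicts the definition of $T^*$. □

### 7.2 The free energy

*Part (i).* For $Q$ of the form (7),
$$
\overline F[r,Q]\ge D(r\|\varphi)-\Big\langle\sum_i\log\big\{p(X_i|\omega)e^{-D_\omega(X_i)}\big\}\Big\rangle_r .
$$
Minimizing the right side over $r$ gives
$$
e^{-\widetilde F(X^n)}\le\int\prod_i\big\{p(X_i|\omega)e^{-D_\omega(X_i)}\big\}\,\varphi(d\omega). \tag{26}
$$

We treat the parameters with $p(\cdot|\omega)\notin U$ by a test, as in Schwartz (1965). Choose $\varepsilon>0$ and continuous functions $f_1,\dots,f_m$ with $|f_l|\le1$ such that $U$ contains every $p$ with $\max_l|\int f_l\,(p-p_0)|<2\varepsilon$. Let $\mathcal E$ be the event that each empirical mean of $f_l$ is within $\varepsilon$ of $\int f_l\,p_0$.

By Hoeffding's inequality, $\Pr(\mathcal E^c)\le2me^{-n\varepsilon^2/2}$. Under any sampling distribution outside $U$, the event $\mathcal E$ has probability at most $e^{-n\varepsilon^2/2}$.

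Put $2\gamma=\min\{\gamma_0,\varepsilon^2/2\}$. Integrate (26) over $\mathcal E$, using Lemma 1 for the distributions in $U$ and the test for the others. This gives
$$
E\big[1_{\mathcal E}\,e^{S(X^n)-\widetilde F(X^n)}\big]\le e^{-2\gamma n}.
$$
Markov's inequality proves (i) with $C=2m+1$.

*Part (ii).* Write $\mu=\mu_1*\dots*\mu_m$, where each factor has between $2$ and $T^*$ support points. We first show that $m\le M$.

Choose two atoms of each $\mu_k$, with difference $(\beta_k,\tau_k)\in\mathbb R^M\times\mathbb R$. Since $\mu$ is supported on the graph of $g$, we have $\beta_k\ne0$. Suppose that $\sum_k\lambda_k\beta_k=0$ for some $\lambda\ne0$.

By selecting the appropriate atom from each pair, we find an atom $(b,g(b))$ of $\mu$ that remains an atom after adding any one of the vectors $\mathrm{sgn}(\lambda_k)(\beta_k,\tau_k)$. Strict convexity of $g$ gives
$$
\lambda_k\tau_k>\lambda_k\nabla g(b)\cdot\beta_k\qquad\text{whenever }\lambda_k\ne0 .
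$$
Hence $\sum_k\lambda_k\tau_k>0$. The same argument applies to $-\lambda$, which is a contradiction. So the $\beta_k$ are linearly independent, and $m\le M$.

Assign the factors to distinct nodes with $T_k\ge T^*$. Let the states of each such node represent the atoms of its factor, splitting atoms if necessary so that every state has positive probability. Let all states of the other nodes represent the zero vector and have positive probability. Define $(b_z,g(b_z))$ as the sum of the vectors represented by $z_1,\dots,z_K$. This sum is an atom of $\mu$.

The resulting interior parameter $\omega^\circ$ realizes $p_0$. Since $\log c(x|b_z)$ is additive over the nodes, $\omega^\circ$ is exact.

Take $q_i=p(\cdot|X_i,\omega^\circ)$, and let $r$ be the prior conditioned on the ball of radius $1/n$ around $\omega^\circ$. Then $D(r\|\varphi)=O(\log n)$. On this ball,
$$
|\log p(x,z|\omega)-\log p(x,z|\omega^\circ)|\le C(1+\|h(x)\|)/n .
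$$
Substitution into (4) proves (ii).

*Part (iii).* Suppose that $\mu$ is a convolution of two non-degenerate distributions. Two atoms from each factor give a relation $v_s+v_t=v_{s'}+v_{t'}$ with $s\notin\{s',t'\}$. The hypothesis excludes this. Hence $T^*=R$, and $m=1$ in the proof of (ii). □

## 8 Discussion

### 8.1 Ways to remove explaining away

The proofs exhibit three kinds of exact parameter. The learner can merge the causes into one node, as in Theorem 1(iii). It can encode the observation itself in the hidden layer, as in Theorem 2. It can also use a convolution structure already present in the true distribution, as in Theorem 3(ii).

The third kind is exceptional. For Gaussian observations with unit covariance, $g(b)=\|b\|^2/2$, and differences of atoms from different factors must be orthogonal. Hence $T^*=2$ exactly when the true means are the vertices of a rectangular box and the weights factorize along its axes.

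Shekhovtsov et al. (2022) observed a distortion when four planar Gaussian components in general position were fitted with two binary hidden variables. By Theorem 3, the loss per sample in this setting stays above a positive constant for any number of binary variables.

Hinton et al. (2006) remove explaining away by a different device, a complementary prior that makes the hidden nodes dependent. Such priors lie outside model (1).

### 8.2 Restricted tables and model selection

Every prior satisfies $\widetilde F(X^n)\ge\hat S+nG(\hat p)$, directly from (4). The linear lower bound of Theorem 1(i) therefore also holds for sigmoid, noisy-OR and neural network parametrizations of the tables. The same is true of Theorem 3(i).

Corollary 1 shows that the choice of factorization changes the selected structure. A preference of the node-wise free energy for one hidden node is not evidence that the data have one cause.

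### 8.3 Size of the gap and future work

In the discrete setting, the gap is positive but small. If $T_k\ge S_k$ for all $k$, use the true parameter and let $q(\cdot|x)$ be concentrated on the most probable configuration. Then
$$
G\le E\big[-\log\max_sp_0(s|X)\big]\le R\sum_{s<t}A(\theta_s,\theta_t),
$$
which is exponentially small in $N$ under (A1) and (A2). For such networks, Theorem 1(i) thus identifies the order $G=e^{-\Theta(N)}$. The linear term dominates only for very large $n$, because many informative observed nodes leave little uncertainty about the causes. Theorem 3 has no large-$N$ requirement and covers strongly overlapping components.

Several questions remain. The constants $\kappa$ and $\gamma$ were not made explicit. Theorem 2 shows sharpness for identical tables, but for general tables our only upper bound on the necessary number of binary nodes is $Y^N-1$, from the first observation in Sect. 6. Finally, our results concern global minima. The lower bounds apply to the output of any algorithm, whereas an iterative algorithm need not attain the upper bounds.

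## 9 Conclusion

We studied the variational free energy of bipartite Bayesian networks when the posterior is factorized over the hidden nodes. For generic true networks with many discrete observed nodes, small redundant nodes can restore logarithmic growth only at a cost exponential in the number of observed nodes. For generic Gaussian and Poisson mixtures they cannot restore it at all. In both settings, one hidden node that carries every configuration of the true causes is sufficient.
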